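# SNIG Property for All Data: A Converse of the Eckart–Young Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** The problem of minimizing $\|\mathcal A(YZ^\top)-b\|^2$ over $Y\in\mathbb R^{n\times k}$ and $Z\in\mathbb R^{m\times k}$, with $k<m\le n$, has the SNIG property if all its second-order stationary points are global minimizers. We classify the linear operators $\mathcal A$ that have this property for every $b$, among those whose kernel contains no nonzero matrix of rank at most $2k+4$. This class includes all injective operators. For $2\le k\le m-2$, the answer is that $\|\mathcal A(X)\|$ must be the Frobenius norm after a change of row and column bases. The extreme ranks admit larger families: Hurwitz's sums-of-squares formulas for $k=1$, and a dual family for $k=m-1$. For every other operator in the class, and every matrix $M$ of rank below $k$, non-global local minimizers occur for open sets of data arbitrarily close to $\mathcal A(M)$. Some condition on the kernel is necessary: almost every operator with $p$ measurements has the property for every $b$ if and only if $p\le kn$.

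**Keywords** low-rank factorization, weighted low-rank approximation, second-order optimality, spurious local minimizer, sums-of-squares formula

**Mathematics Subject Classification (2010)** 15A18, 15A63, 65K05, 90C26

## 1 Introduction

### 1.1 Problem description

Fix integers $1\le k<m\le n$, a linear operator $\mathcal A:\mathbb R^{n\times m}\to\mathbb R^p$ and a vector $b\in\mathbb R^p$. We study the problem

$$\underset{Y\in\mathbb R^{n\times k},\,Z\in\mathbb R^{m\times k}}{\text{minimize}}\quad f(Y,Z):=\tfrac12\|\mathcal A(YZ^\top)-b\|^2 .\tag{1}$$

Throughout, $\mathcal A^\top$ is the adjoint of $\mathcal A$, and $H:=\mathcal A^\top\mathcal A$.

Wang, Liu, Chen and Yuan [1] introduced the name SNIG for the property that every second-order stationary point of (1) is a global minimizer. They asked which structures of $\mathcal A$ guarantee it without any randomness. One of their examples is $\mathcal A(X)=C^\top XD$ with $C$ and $D$ nonsingular. They assume that (1) has a zero residual solution, but this example works for every $b$, because it reduces to the approximation problem of Eckart and Young [2]. We determine which other operators behave in this way.

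### 1.2 Existing works

For the Frobenius norm, the absence of non-global local minimizers goes back to Baldi and Hornik [3]. Manton, Mahony and Hua [4] studied general weighted norms, including the closed-form solution for Kronecker weights. Entrywise weights can create non-global local minimizers [5], and they make the problem NP-hard in general [6]. The number of complex critical points and its dependence on the inner product are studied in [7, 8].

A second line of work assumes the restricted isometry property [9, 10, 11]. McRae and Zhang [12] give the sharp constant for the asymmetric model, and McRae [13] treats measurements beyond restricted isometry. These results give SNIG for exact data. For general noisy data, they bound the distance from a second-order stationary point to the ground truth, which leaves its global optimality undecided.

A third line obtains global optimality from generic perturbations of the objective when $k(k+1)/2>p$ [14, 15].

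These works give sufficient conditions, counterexamples, or thresholds for the worst operator in a class. We know of no earlier necessary and sufficient condition on an individual operator.

### 1.3 Our contributions

**Definition 1** The operator $\mathcal A$ has the *SNIG property for all data* at rank $k$ if, for every $b\in\mathbb R^p$, every second-order stationary point of (1) is a global minimizer.

The classification uses one hypothesis.

**Assumption 1** *The kernel of $\mathcal A$ contains no nonzero matrix of rank at most $2k+4$.*

Equivalently, matrices of rank at most $k+2$ are determined by their measurements. This holds for every injective operator and, by a dimension count, for almost every operator with $p\ge(2k+4)(n+m)$. No bound on conditioning is imposed. Our results are the following.

1. Under Assumption 1, the SNIG property for all data holds in exactly three scenarios (Theorems 1 and 2). The first is the example of [1]. The other two occur only at $k=1$ and $k=m-1$. In each of them, one singular value decomposition solves (1).
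2. Under Assumption 1 and outside these scenarios, arbitrarily small noise can create non-global local minimizers, for every ground truth of rank less than $k$ (Theorem 2).
3. Among operators satisfying Assumption 1, the property requires $nm$ measurements when $k\ge2$. When $k=1$, the least number of measurements is within a factor $18$ of the least size of a Hurwitz sums-of-squares formula (Corollary 2).
4. Without Assumption 1, almost every operator has the property if and only if $p\le kn$ (Theorem 3).

The rank-one part of the proof adapts an idea from the geometry of the two-piece property [16, 17]. If every locally supporting sphere is globally supporting, then a third derivative must vanish at the first focal point.

### 1.4 Organization

Section 2 collects the optimality conditions and verifies the three scenarios. Section 3 proves that there are no others under Assumption 1. Section 4 treats operators with few measurements, and Section 5 concludes.

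## 2 Preliminaries and three special scenarios

### 2.1 Optimality conditions

Put $R=\mathcal A^\top(\mathcal A(YZ^\top)-b)$. The pair $(Y,Z)$ is a second-order stationary point if $RZ=0$, $R^\top Y=0$, and

$$\|\mathcal A(S_YZ^\top+YS_Z^\top)\|^2+2\langle R,S_YS_Z^\top\rangle\ge0\quad\text{for all }S_Y,S_Z.\tag{2}$$

Part (ii) of the next lemma is [1, Theorem 2], stated for arbitrary $b$.

**Lemma 1** *Let $(Y,Z)$ be a second-order stationary point.*

(i) *If $\mathcal A(S_YZ^\top)=0$, then $R^\top S_Y=0$.*

(ii) *If $Y$ or $Z$ is rank deficient, then $R=0$ and $(Y,Z)$ is a global minimizer.*

*Proof* For (i), replace $S_Y$ by $tS_Y$ in (2). The result is affine in $t\in\mathbb R$ and nonnegative, so $\langle R,S_YS_Z^\top\rangle=0$ for all $S_Z$.

For (ii), suppose $Za=0$ with $a\ne0$. Applying (i) to $S_Y=ua^\top$ for all $u$ gives $R=0$. Thus $YZ^\top$ minimizes $\|\mathcal A(X)-b\|$ over all matrices. The case of $Y$ is symmetric. □

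### 2.2 Two kinds of quadratic forms

We identify $yz^\top$ with $y\otimes z$, and a symmetric operator with its quadratic form.

**Definition 2** A positive semidefinite form $Q$ on $\mathbb R^{n\times m}$ is *Kronecker* if there are nonsingular $C$ and $D$ such that

$$\langle X,QX\rangle=\|C^\top XD\|_F^2\tag{3}$$

for all $X$. It is *multiplicative* if there are nonsingular $C$ and $D$ such that (3) holds for all $X$ of rank one.

Both notions are independent of the row and column bases, so they make sense on any tensor product of two spaces. The inverse of a Kronecker form is Kronecker. The second notion is strictly weaker. For example,

$$\|X\|_F^2+2t(X_{11}X_{22}-X_{12}X_{21}),\qquad 0<|t|<1,$$

is positive definite and multiplicative, but not Kronecker.

Define the $m\times m$ *blocks* $Q(y,y')$ by $z^\top Q(y,y')z'=\langle yz^\top,Q(y'z'^\top)\rangle$. We use three elementary facts.

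**(F1)** If $Q(y,y)\succ0$ for all $y\ne0$, and all blocks are multiples of one matrix, then $Q$ is Kronecker. Indeed, $Q(y,y')=s(y,y')Q_0$ with $Q_0\succ0$, and $s$ is an inner product.

**(F2)** Let $Q\succ0$ and let $\mathcal L$ be a subspace. The *quotient form* $X\mapsto\min_{L\in\mathcal L}\langle X+L,Q(X+L)\rangle$ has as its inverse the restriction of the form $Q^{-1}$ to $\mathcal L^\perp$. This is the Schur complement formula.

**(F3)** Let $0<j<d$. A linear map of $\mathbb R^d$ that preserves a nonempty open set of $j$-dimensional subspaces is scalar. Indeed, by analyticity it preserves all of them, and by intersection it preserves all lines.

### 2.3 The scenarios in which SNIG holds for all data

**Theorem 1** *The operator $\mathcal A$ has the SNIG property for all data at rank $k$ in each of the following scenarios.*

**(S1)** *$H$ is Kronecker.*

**(S2)** *$k=1$ and $H$ is multiplicative.*

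**(S3)** *$k=m-1$, $H$ is invertible, and $H^{-1}$ is multiplicative.*

*Proof* By Lemma 1, it suffices to consider second-order stationary points whose factors have full column rank.

In (S1) and (S2), a change of bases gives $2f=\|YZ^\top-B\|_F^2+\text{const}$ for some matrix $B$. For this expression, write $X=YZ^\top$ and $R=X-B$, and suppose $R\ne0$. The row and column spaces of $R$ are orthogonal to those of $X$.

Let $(u,v)$ be a leading singular pair of $R$, and let $(a,a')$ be a singular pair of $X$ for $\sigma_k(X)$. Solve $Yw=a$ and $Zw'=a'$. Then $w^\top w'=1/\sigma_k(X)$. With $S_Y=uw'^\top$ and $S_Z=-vw^\top$, condition (2) reads

$$2-2\sigma_1(R)/\sigma_k(X)\ge0.$$

Hence $X$ is a truncated singular value decomposition of $B$, and it is optimal by [2].

In (S3), choose bases such that $\langle yz^\top,H^{-1}(yz^\top)\rangle=\|y\|^2\|z\|^2$. Write $2f=\langle X-B,H(X-B)\rangle+\text{const}$. As in [4], we parametrize by the null space of $X$.

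For a unit vector $x\in\mathbb R^m$, the symmetric map $y\mapsto (H^{-1}(yx^\top))x$ is the identity. By Lagrange multipliers, the minimum of $\langle X-B,H(X-B)\rangle$ subject to $Xx=0$ is therefore $\|Bx\|^2$. It is attained only at

$$X(x)=B-H^{-1}(Bxx^\top).$$

Let the unit vector $x_0$ span $\ker Z^\top$. Stationarity in $Y$ gives $YZ^\top=X(x_0)$. For $x$ near $x_0$, set

$$Z(x)=(I-xx^\top)Z,\qquad Y(x)=X(x)Z(x)\big(Z(x)^\top Z(x)\big)^{-1}.$$

This smooth family passes through $(Y,Z)$ and satisfies $Y(x)Z(x)^\top=X(x)$. Thus $x_0$ is a second-order stationary point of $\|Bx\|^2$ on the sphere, and so it minimizes this Rayleigh quotient. Every matrix of rank at most $m-1$ has a null vector, so $(Y,Z)$ is a global minimizer. □

## 3 The classification

### 3.1 Main results and proof outline

**Theorem 2** *Let $1\le k<m\le n$, and let $\mathcal A$ satisfy Assumption 1. The following statements are equivalent.*

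(a) *$\mathcal A$ has the SNIG property for all data at rank $k$.*

(b) *There is a matrix $M$ of rank less than $k$ such that, for almost every $b$ in some neighborhood of $\mathcal A(M)$, every local minimizer of (1) is global.*

(c) *One of (S1), (S2), (S3) holds.*

*If (c) fails, then for every $M$ of rank less than $k$, every neighborhood of $\mathcal A(M)$ contains a nonempty open set of vectors $b$ for which (1) has a non-global local minimizer.*

The proof has three parts.

i) Near a matrix of rank $k-1$, problem (1) is a small perturbation of a rank-one problem.

ii) If this rank-one problem has no non-global strict local minimizers for any data, then its norm is multiplicative. This settles $k=1$ and $k=m-1$.

iii) For suitable data, the rank-one problem has a circle of minimizers. The perturbation must not split this circle into several local minimizers. For $2\le k\le m-2$, this forces $H$ to be Kronecker.

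### 3.2 Reduction to rank one

Let $\mathcal M_k$ be the set of $n\times m$ matrices of rank at most $k$, and put $\varphi_b(X)=\|\mathcal A(X)-b\|^2$.

A *trap* of $\varphi_b$ is a compact set $\mathcal O\subset\mathcal M_k$ such that all minimizers of $\varphi_b$ on $\mathcal O$ are interior to $\mathcal O$ relative to $\mathcal M_k$, and $\min_{\mathcal O}\varphi_b>\inf_{\mathcal M_k}\varphi_b$. A strict local minimizer that is not global lies in a trap. Traps persist under small perturbations of the function.

Call $b$ *bad* if $\varphi_b$ has a trap. The bad vectors form an open set that is invariant under positive scaling. For each bad $b$, factorizing a minimizer on the trap gives a non-global local minimizer of (1).

In Sections 3.2 and 3.4 we assume, besides Assumption 1, that

$$\text{some open neighborhood }\mathcal W\text{ of }\mathcal A(M),\text{ with }\operatorname{rank}M<k,\text{ contains no bad vector.}\tag{4}$$

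Put $j=k-1$, $n'=n-j$ and $m'=m-j$, so that $n'\ge m'\ge2$. The matrices $X_0$ of rank $j$ with $\mathcal A(X_0)\in\mathcal W$ form a nonempty open subset $\mathcal G$ of the manifold of rank-$j$ matrices. Their pairs $(U,V)$ of column and row spaces form a nonempty open set $\mathcal U$.

For subspaces $U$ and $V$, write

$$T(U,V)=U\otimes\mathbb R^m+\mathbb R^n\otimes V.$$

Its elements have rank at most $\dim U+\dim V$. We use the same notation for matrices of other sizes.

Fix $X_0\in\mathcal G$, and choose bases in which $X_0=\operatorname{diag}(K^{-1},0)$ with $K\in\mathbb R^{j\times j}$. Then $T:=T(U,V)$ consists of the block matrices $\Delta$ with $\Delta_{22}=0$. Identify $\mathbb R^{n'\times m'}$ with the $(2,2)$ block, and let $\mathcal M'$ be its subset of matrices of rank at most one.

Let $\mathcal Y=\mathcal A(T)^\perp$, and let $\mathcal B(W)$ be the orthogonal projection of $\mathcal A(W)$ onto $\mathcal Y$. Since $\mathcal A$ is injective on $T$, there is a linear map $\Pi:\mathbb R^{n'\times m'}\to T$ such that

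$$\mathcal B(W)=\mathcal A(W-\Pi W).$$

The matrix $W-\Pi W$ has rank at most $\operatorname{rank}W+2j$. Assumption 1 therefore gives

$$\ker\mathcal B\text{ contains no nonzero matrix of rank at most }6.\tag{5}$$

Neither $\mathcal B$ nor $\Pi$ depends on $K$. For $c,c_1\in\mathcal Y$, define

$$g_c(W)=\|\mathcal B(W)-c\|^2,\qquad h_{c,c_1}(W)=\big\langle\mathcal B(W)-c,\ \mathcal B\big((\Pi W)_{21}K(\Pi W)_{12}\big)-c_1\big\rangle .$$

Let $\mathcal Z_c$ be the set of global minimizers of $g_c$ on $\mathcal M'$.

**Lemma 2** *Under Assumption 1 and (4), the following hold for all $c,c_1\in\mathcal Y$.*

(i) *Every strict local minimizer of $g_c$ on $\mathcal M'$ is global.*

(ii) *Every strict local minimizer of $h_{c,c_1}$ on $\mathcal Z_c$ is global on $\mathcal Z_c$.*

*Proof* For $\varepsilon>0$ and $(\Delta,W)\in T\times\mathcal M'$, let

$$\Theta_\varepsilon(\Delta,W)=\varepsilon^{-1}X_0+\Delta+W+\Delta_{21}(\varepsilon^{-1}K^{-1}+\Delta_{11})^{-1}\Delta_{12},$$

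where the last term lies in the $(2,2)$ block. By the Schur complement formula, $\Theta_\varepsilon$ is a homeomorphism from its domain onto an open subset of $\mathcal M_k$. Its domain contains any given compact set once $\varepsilon$ is small.

Put $b_\varepsilon=\varepsilon^{-1}\mathcal A(X_0)+c+\varepsilon c_1$. Since $\varepsilon b_\varepsilon\to\mathcal A(X_0)$, the vector $b_\varepsilon$ is not bad for small $\varepsilon$. Uniformly on compact sets,

$$\psi_\varepsilon:=\varphi_{b_\varepsilon}\circ\Theta_\varepsilon=\psi_0+2\varepsilon\chi+O(\varepsilon^2),$$

where

$$\psi_0=\|\mathcal A(\Delta+\Pi W)\|^2+g_c(W),\qquad \chi=\langle\mathcal A(\Delta+W)-c,\ \mathcal A(\Delta_{21}K\Delta_{12})-c_1\rangle .$$

If (i) fails at $W$, then $(-\Pi W,W)$ is a non-global strict local minimizer of $\psi_0$. The resulting trap persists for $\psi_\varepsilon$, which is a contradiction.

The minimizers of $\psi_0$ are the points $(-\Pi W,W)$ with $W\in\mathcal Z_c$, and $\chi=h_{c,c_1}(W)$ at these points. Suppose (ii) fails. Then there are minimizers $\zeta_0,\zeta_1$ of $\psi_0$ with $\chi(\zeta_1)<\chi(\zeta_0)$. Moreover, $\zeta_0$ has a compact neighborhood $\mathcal O$ in which it is the unique minimizer of $\chi$ among the minimizers of $\psi_0$.

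Any minimizer $\zeta_\varepsilon$ of $\psi_\varepsilon$ on $\mathcal O$ satisfies

$$\psi_0(\zeta_\varepsilon)-\psi_0(\zeta_0)+2\varepsilon\big(\chi(\zeta_\varepsilon)-\chi(\zeta_0)\big)\le O(\varepsilon^2).$$

Thus every limit point minimizes $\psi_0$ and has $\chi\le\chi(\zeta_0)$, so $\zeta_\varepsilon\to\zeta_0$. For small $\varepsilon$, all these minimizers are interior to $\mathcal O$, and

$$\psi_\varepsilon(\zeta_\varepsilon)\ge\psi_0(\zeta_0)+2\varepsilon\chi(\zeta_0)-o(\varepsilon)>\psi_\varepsilon(\zeta_1).$$

Hence $\Theta_\varepsilon(\mathcal O)$ is a trap, which is again a contradiction. □

### 3.3 The rank-one problem

**Proposition 1** *Let $n'\ge m'\ge2$. Let $\mathcal B:\mathbb R^{n'\times m'}\to\mathcal Y$ be linear, with no nonzero matrix of rank at most $4$ in its kernel. Suppose that, for every $c\in\mathcal Y$, every strict local minimizer of $g_c$ on $\mathcal M'$ is global. Then $\mathcal B^\top\mathcal B$ is multiplicative.*

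*Moreover, in bases where $\|\mathcal B(yz^\top)\|=\|y\|\|z\|$, there is a $c$ such that the largest singular value of $\mathcal B^\top(c)$ is $1$ and has multiplicity exactly two.*

*Proof* By compactness, $\mathcal B$ is bounded below on unit matrices of rank at most $4$. This gives the following interpolation property.

**(P)** On any subspace consisting of matrices of rank at most $4$, every linear functional $\lambda$ equals $\langle\eta,\mathcal B(\cdot)\rangle$ for some $\eta\in\mathcal Y$ with $\|\eta\|\le\gamma\|\lambda\|$. The constant $\gamma$ depends only on $\mathcal B$.

Write $\phi(y,z)=\mathcal B(yz^\top)$ and $q=\|\phi\|^2$. Fix $y,z$ with $q(y,z)=1$, and define the hyperplanes

$$E=\{u:\langle\phi(u,z),\phi(y,z)\rangle=0\},\qquad F=\{v:\langle\phi(y,v),\phi(y,z)\rangle=0\}.$$

Give them the Euclidean norms $|u|=\|\phi(u,z)\|$ and $|v|=\|\phi(y,v)\|$, with inner products $(\cdot,\cdot)$. Put $T_1=T(\mathbb Ry,\mathbb Rz)$ and $\mathcal N=\mathcal B(T_1)^\perp\subset\mathcal Y$. Note that $\mathbb R^{n'\times m'}=T_1\oplus(E\otimes F)$.

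*Step 1: a cubic condition.* For $\xi\in\mathcal N$, set $c=\phi(y,z)+\xi$, and define bilinear forms on $E\times F$ by

$$\beta(u,v)=\langle c,\phi(u,v)\rangle,\qquad\Gamma_\xi(u,v)=\langle\xi,\phi(u,v)\rangle-\langle\phi(u,z),\phi(y,v)\rangle .$$

Also put

$$\kappa_1(u,v)=\langle\phi(u,z),\phi(u,v)\rangle,\qquad\kappa_2(u,v)=\langle\phi(y,v),\phi(u,v)\rangle.$$

Let $\tilde q=q(y+u,z+v)$ and $d=\tilde q-(1+\beta)^2$. Direct expansion gives

$$d(u,v)=|u|^2+|v|^2-2\Gamma_\xi(u,v)+2(\kappa_1+\kappa_2)(u,v)+q(u,v)-\beta(u,v)^2\tag{6}$$

and

$$g_c\big(s(y+u)(z+v)^\top\big)-g_c(yz^\top)=\tilde q\Big(s-\frac{1+\beta}{\tilde q}\Big)^2+\frac d{\tilde q}.$$

The variables $(s,u,v)$ are local coordinates on $\mathcal M'$ near $yz^\top$. If the operator norm of $\Gamma_\xi$ is less than $1$, then $yz^\top$ is a strict local minimizer. It is then global, so $d\ge0$ everywhere.

The vectors $\phi(u,z)$ and $\phi(y,v)$ are never parallel for nonzero $u\in E$ and $v\in F$. Hence $\|\Gamma_0\|<1$. The closed convex set

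$$\mathcal S=\{\xi\in\mathcal N:\|\Gamma_\xi\|\le1\}$$

therefore has $0$ in its interior. Replacing $\xi$ by $t\xi$ and letting $t\uparrow1$ shows that $d\ge0$ for every $\xi\in\mathcal S$. Evaluating (6) at $(tu,tv)$ for small $t$ of both signs now gives

$$\xi\in\mathcal S,\quad|u|=|v|=\Gamma_\xi(u,v)=1\quad\Longrightarrow\quad(\kappa_1+\kappa_2)(u,v)=0.\tag{7}$$

*Step 2: an open set of pairs satisfies (7).* For nonzero $u\in E$ and $v\in F$, the kernel hypothesis gives $\phi(u,v)\notin\mathcal B(T_1)$. So $\langle\cdot,\phi(u,v)\rangle$ is nonzero on $\mathcal N$, and $\mathcal S\ne\mathcal N$.

Let $\xi$ be a boundary point of $\mathcal S$ nearest to $0$. Then $\|\Gamma_\xi\|=1$. The ball of radius $\|\xi\|$ about $0$ lies in $\mathcal S$, so the supporting hyperplane of $\mathcal S$ at $\xi$ is unique.

Every leading singular pair $(u,v)$ of $\Gamma_\xi$ gives a supporting functional $\langle\cdot,\phi(u,v)\rangle$. Two orthogonal leading pairs would therefore give $\mathcal B(u_1v_1^\top-a\,u_2v_2^\top)\in\mathcal B(T_1)$ for some $a$. This would produce a nonzero kernel element of rank at most $4$. Hence the leading singular value is simple. Let $(u,v)$ be its singular pair.

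For unit vectors $(u',v')$ near $(u,v)$, apply (P) on

$$T_1\oplus(u'\otimes F+E\otimes v')=T(\operatorname{span}(y,u'),\operatorname{span}(z,v')).$$

We obtain $\eta\in\mathcal N$ such that $\Gamma_{\xi+\eta}$ agrees with the form $(\cdot,u')(\cdot,v')$ on $u'\otimes F+E\otimes v'$. Moreover, $\eta\to0$ as $(u',v')\to(u,v)$. Thus $(u',v')$ is a singular pair of $\Gamma_{\xi+\eta}$ with value $1$, and the other singular values stay below $1$. By (7), $\kappa_1+\kappa_2$ vanishes on a nonempty open set of pairs of unit vectors.

*Step 3: $\kappa_1$ vanishes identically.* The polynomials $\kappa_1$ and $\kappa_2$ have bidegrees $(2,1)$ and $(1,2)$. By Step 2, $\kappa_1|v|+\kappa_2|u|=0$ on an open subset of $E\times F$. Hence

$$\kappa_1^2|v|^2=\kappa_2^2|u|^2$$

as polynomials. If $\dim E\ge2$, then $|u|^2$ is irreducible over $\mathbb R$. Comparing the parity of its exponent on the two sides gives $\kappa_1=0$.

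If $\dim E=\dim F=1$, then $\Gamma_\xi$ takes every real value. So (7) applies to both $(u,v)$ and $(u,-v)$, and again $\kappa_1=0$.

*Step 4: multiplicativity.* Fix $z\ne0$ and $w\in\mathbb R^{m'}$. Consider the quadratic forms $q_0(y)=q(y,z)$ and $q_1(y)=\langle\phi(y,z),\phi(y,w)\rangle$.

For each $y\ne0$, the vector $v=w-(q_1(y)/q_0(y))z$ lies in the hyperplane $F$ attached to $(y,z)$. Step 3 therefore gives

$$q_1(u)/q_0(u)=q_1(y)/q_0(y)$$

whenever $u\ne0$ is $q_0$-orthogonal to $y$. Applying this to a basis that diagonalizes both forms shows that $q_1$ is a multiple of $q_0$.

Thus the derivative of $\log q(y,z)$ with respect to $z$ is independent of $y$. Since $\mathbb R^{m'}\setminus\{0\}$ is connected,

$$q(y,z)=q(y,z_0)\,q(y_0,z)/q(y_0,z_0)$$

for any fixed nonzero $y_0,z_0$. Hence $\mathcal B^\top\mathcal B$ is multiplicative.

Finally, choose bases with $q(y,z)=\|y\|^2\|z\|^2$, and take unit vectors $y,z$. Then $E=y^\perp$ and $F=z^\perp$, with their standard norms. Polarization gives

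$$\langle\phi(y,z),\phi(u,v)\rangle+\langle\phi(u,z),\phi(y,v)\rangle=0$$

on $E\times F$, so $\beta=\Gamma_\xi$. For the vector $\xi$ of Step 2, the matrix $\mathcal B^\top(c)$ is the orthogonal sum of $yz^\top$ and $\Gamma_\xi$. This proves the last assertion. □

### 3.4 The intermediate ranks

Let $H_U$ be the quotient of $H$ by $U\otimes\mathbb R^m$. It is given by $\|\mathcal A_U(X)\|^2$, where $\mathcal A_U$ is $\mathcal A$ followed by the orthogonal projection onto $\mathcal A(U\otimes\mathbb R^m)^\perp$. For $\dim U=j$, Assumption 1 implies that $H_U$ depends continuously on $U$, and that $H_U(y_0,y_0)\succ0$ for $y_0\notin U$.

Consider the following closed condition on $(U,V)$:

$$H_U(y,y')V\subset H_U(y_0,y_0)V\quad\text{for all }y,y'\in\mathbb R^n\text{ and }y_0\notin U.\tag{I}$$

Let (II) be the same condition with rows and columns interchanged.

**Lemma 3** *Suppose that $2\le k\le m-2$, and that Assumption 1 and (4) hold. Then every $(U,V)\in\mathcal U$ satisfies (I) or (II).*

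*Proof* Here $n',m'\ge3$. By Lemma 2(i) and Proposition 1, we may choose the bases of the $(2,2)$ block so that $\|\mathcal B(yz^\top)\|=\|y\|\|z\|$. On $\mathcal M'$ we then have

$$g_c(W)=\|W-\mathcal B^\top(c)\|_F^2+\text{const}.$$

*Step 1: circles of minimizers.* A *frame* consists of an orthonormal pair $(y,u)$ in $\mathbb R^{n'}$ and an orthonormal pair $(z,v)$ in $\mathbb R^{m'}$. Put $T_2=T(\operatorname{span}(y,u),\operatorname{span}(z,v))$. Call the frame *admissible* if, for some $c$,

$$\mathcal B^\top(c)=yz^\top+uv^\top+N,\qquad N\perp T_2,\qquad\sigma_1(N)<1.\tag{8}$$

Proposition 1 provides an admissible frame. By (P) applied to $T_2$, all nearby frames are admissible. Condition (8) also persists when we add to $c$ a small vector $\eta\in\mathcal Y$ orthogonal to $\mathcal B(T_2)$.

Under (8), the set $\mathcal Z_c$ is the circle

$$W(\omega)=\tfrac12(yz^\top+uv^\top)+\operatorname{Re}(e^{-i\omega}\Omega),\qquad\Omega=\tfrac12(y+iu)(z+iv)^\top .$$

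All linear maps below are extended complex linearly.

*Step 2: no higher harmonics.* The function $h(\omega)=h_{c,0}(W(\omega))$ is a trigonometric polynomial. The vectors $\mathcal B(\operatorname{Re}\Omega)$ and $\mathcal B(\operatorname{Im}\Omega)$ are independent by (5). Varying $c_1$ therefore adds to $h$ an arbitrary first harmonic $a(\omega)=a_1\cos\omega+a_2\sin\omega$, up to a constant.

Given $\omega_0$ and $s>0$, choose $a$ so that $(h+a)'(\omega_0)=0$ and $(h+a)''(\omega_0)=s$. By Lemma 2(ii), $\omega_0$ is a global minimizer of $h+a$. This remains true in the limit $s\downarrow0$, where it forces $(h+a)'''(\omega_0)=0$.

Since $a'''+a'=0$, we obtain $h'''(\omega_0)+h'(\omega_0)=0$. The point $\omega_0$ was arbitrary, so $h$ has no harmonic of order two or more.

*Step 3: an algebraic alternative.* Apply Step 2 to $c$ and to $c+\eta$, with $\eta$ as in Step 1, and subtract. The coefficient of $e^{-2i\omega}$ gives

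$$\big\langle\eta,\ \mathcal B\big((\Pi\Omega)_{21}K(\Pi\Omega)_{12}\big)\big\rangle=0\quad\text{for all }\eta\in\mathcal Y\cap\mathcal B(T_2)^\perp.\tag{9}$$

This holds for every $K$ with $\operatorname{diag}(K^{-1},0)\in\mathcal G$. These matrices form an open set, so by linearity (9) holds for all $K$.

Take $K$ to be a matrix unit. For every column $\alpha$ of $(\Pi\Omega)_{21}$ and every row $\rho^\top$ of $(\Pi\Omega)_{12}$, the real and imaginary parts of $\mathcal B(\alpha\rho^\top)$ then lie in $\mathcal B(T_2)$. The real and imaginary parts of $\alpha\rho^\top$ have rank at most $2$, and the elements of $T_2$ have rank at most $4$. By (5), $\alpha\rho^\top$ lies in the complexification of $T_2$.

Hence $\alpha\in\operatorname{span}_{\mathbb C}(y,u)$ or $\rho\in\operatorname{span}_{\mathbb C}(z,v)$. Since the column and the row were arbitrary, either all columns satisfy the first inclusion or all rows satisfy the second.

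Both alternatives are given by polynomial equations in the frame, so one of them holds on a nonempty open set of frames. The frames form a connected real analytic manifold, because $n',m'\ge3$. Thus that alternative holds for all frames. By symmetry, suppose it is the first.

*Step 4: condition (I).* Let $\pi_l(y,z)$ be the $l$-th column of $(\Pi(yz^\top))_{21}$. It is bilinear in $(y,z)$. Adding the inclusions for $(z,v)$ and $(z,-v)$ gives

$$\pi_l(y+iu,z)\in\operatorname{span}_{\mathbb C}(y,u).$$

So the real linear map $\pi_l(\cdot,z)$ preserves every plane in $\mathbb R^{n'}$. By (F3), it is scalar. Therefore

$$(\Pi(yz^\top))_{21}=y\,\ell(z)^\top$$

for a linear map $\ell:\mathbb R^{m'}\to\mathbb R^j$.

The vectors $\tilde z=(-\ell(z);z)$ form a complement $V'$ of $V$ in $\mathbb R^m$. Modulo $U\otimes\mathbb R^m$, the matrix $yz^\top-\Pi(yz^\top)$ equals $(0;y)\tilde z^\top$. Its image under $\mathcal A$ is orthogonal to $\mathcal A(T)$, and so equals $\mathcal A_U((0;y)\tilde z^\top)$. Since $\mathcal A_U(\mathbb R^n\otimes V)\subset\mathcal A(T)$, it follows that

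$$\mathcal A_U(\mathbb R^n\otimes V')\perp\mathcal A_U(\mathbb R^n\otimes V).$$

Every block of $H_U$ thus maps $V$ into $V'^\perp$. The nonsingular block $H_U(y_0,y_0)$ maps $V$ onto $V'^\perp$, by dimension. This is (I). □

### 3.5 Proof of Theorem 2

*Proof* Theorem 1 gives (c)⇒(a), and (a)⇒(b) is immediate. The bad vectors form an open set, so (b) implies (4). It remains to show that (4) implies (c). The contrapositive of this implication is also the last assertion of the theorem.

*Case $k=1$.* Here $T=0$ and $\mathcal B=\mathcal A$. Lemma 2(i) and Proposition 1 give (S2).

*Case $k=m-1\ge2$.* Assumption 1 makes $\mathcal A$ injective. For $(U,V)\in\mathcal U$, the form $\mathcal B^\top\mathcal B$ is the quotient of $H$ by $T(U,V)$. It is a form on $\mathbb R^{n'\times2}$, and it is multiplicative by Lemma 2(i) and Proposition 1. In suitable bases, its matrix with respect to the two columns is

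$$\begin{bmatrix}I&S\\-S&I\end{bmatrix},\quad S^\top=-S,\qquad\text{with inverse}\qquad\begin{bmatrix}(I+S^2)^{-1}&-S(I+S^2)^{-1}\\S(I+S^2)^{-1}&(I+S^2)^{-1}\end{bmatrix}.$$

The inverse has equal diagonal blocks and skew off-diagonal blocks, so it is multiplicative too.

Put $q^*(y,z)=\langle yz^\top,H^{-1}(yz^\top)\rangle$. By (F2),

$$q^*(y,z)\,q^*(y',z')=q^*(y,z')\,q^*(y',z)$$

for $y,y'\in U^\perp$ and $z,z'\in V^\perp$. Both spaces have dimension at least two. As $(U,V)$ ranges over $\mathcal U$, these quadruples cover a nonempty open set. The polynomial identity therefore holds everywhere, which gives (S3).

*Case $2\le k\le m-2$.* By Lemma 3, two closed conditions cover $\mathcal U$. One of them holds on a nonempty open product set $\mathcal U_1\times\mathcal U_2$. The remaining argument is symmetric in rows and columns, so suppose this condition is (I).

Fix $U\in\mathcal U_1$ and $y_0\notin U$. The map $H_U(y_0,y_0)^{-1}H_U(y,y')$ preserves every $V\in\mathcal U_2$, so it is scalar by (F3). By (F1), $H_U$ is Kronecker on $(\mathbb R^n/U)\otimes\mathbb R^m$, and in particular positive definite there. Hence $\ker\mathcal A\subset U\otimes\mathbb R^m$, and Assumption 1 gives $\ker\mathcal A=0$.

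By (F2), the form $G=H^{-1}$ is Kronecker on $U^\perp\otimes\mathbb R^m$ for every $U\in\mathcal U_1$. Thus the blocks $G(y,y)$, $G(y,y')$ and $G(y',y')$ span a space of dimension at most one for a nonempty open set of pairs $(y,y')$. This is a polynomial condition, so it holds for all pairs. By (F1), $G$ is Kronecker, and so is $H$. This gives (S1). □

**Remark 1** The traps in Lemma 2 lie, after rescaling, close to $X_0$. Theorem 2 concerns exact global optimality, and it is compatible with the error bounds of [12].

### 3.6 Two consequences

**Corollary 1** *Let all weights $w_{st}$ be positive, and let $1\le k<m\le n$. The objective $\sum_{s,t}w_{st}\big((YZ^\top)_{st}-B_{st}\big)^2$ has no non-global local minimizer for any $B$ if and only if the matrix $(w_{st})$ has rank one.*

*Proof* The operator is injective, so Theorem 2 applies. Evaluating (S1), (S2) or (S3) on matrix units shows that $(w_{st})$ or $(1/w_{st})$ has rank one, and these are equivalent. Conversely, rank-one weights satisfy (S1). □

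A *sums-of-squares formula* of size $[n,m,p]$ is a bilinear map $\phi:\mathbb R^n\times\mathbb R^m\to\mathbb R^p$ with $\|\phi(y,z)\|=\|y\|\|z\|$. The least possible $p$ is denoted by $n*m$. Determining it is Hurwitz's classical problem [18].

**Corollary 2** *Let $p_k(n,m)$ be the least $p$ for which some operator satisfies Assumption 1 and has the SNIG property for all data at rank $k$. Then*

$$p_k(n,m)=nm\quad(2\le k<m\le n),\qquad n*m\le p_1(n,m)\le18\,(n*m)\quad(2\le m\le n).$$

*Proof* For $k\ge2$, both (S1) and (S3) require injectivity, and the identity attains $p=nm$. For $k=1$, Theorem 2 gives a sums-of-squares formula after a change of bases. This proves the lower bound.

For the upper bound, note that $n*m\ge n$. If $n<12$, the identity suffices. Otherwise, let $\mathcal A_0$ be the operator of a formula of size $[n,m,n*m]$. For orthogonal matrices $O_1,\dots,O_{18}$, set

$$\mathcal A(X)=18^{-1/2}\big(\mathcal A_0(O_1X),\dots,\mathcal A_0(O_{18}X)\big).$$

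This operator satisfies (S2). It remains to arrange Assumption 1.

Let $X=\sum_{l\le r}\sigma_ly_lz_l^\top$ be a singular value decomposition with $1\le r\le6$. The equation $\mathcal A_0(OX)=0$ determines $Oy_1$ from $Oy_2,\dots,Oy_r$. Without that equation, $Oy_1$ ranges over a sphere of dimension $n-r$. So the solutions $O$ form a set of codimension at least $n-6$ in the orthogonal group.

The unit matrices of rank at most $6$ form a semialgebraic set of dimension less than $12n-36$, and $12n-36\le18(n-6)$. Hence almost every choice of $O_1,\dots,O_{18}$ satisfies Assumption 1. □

The Hurwitz–Radon theorem provides formulas of size $[2^t,2t,2^t]$ for $t\ge1$ [18]. Splitting the second variable into groups gives $p_1(n,n)=O(n^2/\log n)$. Under Assumption 1, compression is therefore possible in rank one and impossible in every higher rank $k<m$.

## 4 The scenario with few measurements

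Assumption 1 cannot simply be omitted from Theorem 2. The next result gives the exact range in which the property is generic. In particular, for $k\ge2$ it provides non-injective operators with the property.

**Theorem 3** *Let $1\le k<m\le n$.*

(i) *If $p\le kn$, then for almost every $\mathcal A$ and every $b$, all second-order stationary points of (1) have zero residual.*

(ii) *If $p>kn$, then there are a matrix $M$ of rank $k$ and a nonempty open set of operators for which (1), with $b=\mathcal A(M)$, has a non-global local minimizer.*

*Proof* (i) On the set where $\lambda\in\mathbb R^p$ is nonzero and $Z$ has rank $k$, define

$$\Phi(\mathcal A,\lambda,Z)=\mathcal A^\top(\lambda)Z\in\mathbb R^{n\times k}.$$

Its derivative with respect to $\mathcal A$ is surjective. By the parametric transversality theorem [19], zero is a regular value of $\Phi(\mathcal A,\cdot,\cdot)$ for almost every $\mathcal A$. Also, $\mathcal A^\top$ is injective for almost every $\mathcal A$. Fix an operator with both properties.

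Suppose that a second-order stationary point has residual $\lambda=\mathcal A(YZ^\top)-b\ne0$. Then $R=\mathcal A^\top(\lambda)\ne0$, so $Z$ has rank $k$ by Lemma 1(ii).

Since $RZ=0$, the map $S_Y\mapsto\mathcal A(S_YZ^\top)$ takes values in $\lambda^\perp$, whose dimension is $p-1<kn$. Choose $S_Y\ne0$ in its kernel. Lemma 1(i) gives $R^\top S_Y=0$. Therefore

$$\langle S_Y,\ \mathcal A^\top(\mu)Z+RS_Z\rangle=0\quad\text{for all }\mu,\ S_Z.$$

So the derivative of $\Phi(\mathcal A,\cdot,\cdot)$ is not surjective at its zero $(\lambda,Z)$, which is a contradiction.

(ii) Split the rows into groups of sizes $k$, $m-k$ and $n-m$, and the columns into groups of sizes $k$ and $m-k$. Define an operator with $kn+1$ components by

$$\mathcal A(X)=\big(X_{11}-2\operatorname{tr}(X_{22})I,\ \ X_{21}-X_{12}^\top,\ \ X_{31},\ \ \operatorname{tr}X_{22}\big).$$

For larger $p$, append zero components. Choose $E\in\mathbb R^{(m-k)\times k}$ with $\|E\|_F=1$, and put

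$$M=\begin{bmatrix}-I&E^\top\\E&-EE^\top\\0&0\end{bmatrix}.$$

Then $M$ has rank $k$, and $b=\mathcal A(M)=(I,0,0,-1)$.

Near $\operatorname{diag}(I,0)$, the blocks $X_{11},X_{12},X_{21},X_{31}$ are coordinates on $\mathcal M_k$, and $X_{22}=X_{21}X_{11}^{-1}X_{12}$. Up to terms of third order,

$$\varphi_b(X)=1+\|X_{11}-I\|_F^2+\|X_{12}\|_F^2+\|X_{21}\|_F^2+\|X_{31}\|_F^2 .$$

So $\operatorname{diag}(I,0)$ is a strict local minimizer with value $1$, whereas $\varphi_b(M)=0$. The resulting trap persists under small changes of $\mathcal A$, with $b=\mathcal A(M)$. □

## 5 Conclusion

Among operators that determine matrices of rank at most $k+2$, the SNIG property for all data holds only in three scenarios, each solved by a singular value decomposition. For $2\le k\le m-2$, the Kronecker example of [1] is the only one. Any other operator in this class has non-global local minimizers under arbitrarily small perturbations of over-parameterized exact data. With at most $kn$ measurements, by contrast, the property is generic.

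Two questions remain. The first is whether the rank $2k+4$ in Assumption 1 can be lowered to $2k$, the condition for unique recovery at rank $k$. The second is to describe the operators that have SNIG for exact data only. By [12], that class contains a nonempty open set of injective operators, so its description must involve inequalities.
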